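# Analysing the Sample Complexity of R-MAX by Shaping the Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

R-MAX explores an unknown MDP by trying each state-action pair $m$ times and then trusting its estimate. With $S$ states and $A$ actions, the classical analysis takes $m\approx S$ and bounds the number of suboptimal steps by $\tilde O(S^2A)$. Modified algorithms attain $\tilde O(SA)$, which leaves open whether R-MAX itself does so with a smaller $m$. The question is difficult because A) logarithmically many samples per pair already determine a near-optimal policy, while B) the set of unexplored pairs depends on those same samples.

We settle it by building a fixed MDP that steers R-MAX into recording its own samples in its set of unexplored pairs. As a result, R-MAX needs $\tilde\Omega(S^2A)$ steps for every threshold and every tie-breaking rule. We also prove matching upper bounds. For $m=S^\alpha$, the worst-case sample complexity is $S^{e(\alpha)+o(1)}$, where
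$$e(\alpha)=1+\alpha+\sum_{j\ge1}\max\{0,1-j\alpha\}.$$
In particular, R-MAX is not PAC-MDP with any threshold that is subpolynomial in $S$.

## 1 Introduction

R-MAX [3] is a standard tool for proving that a reinforcement learning problem is learnable. At fixed accuracy and discount, its sample complexity of exploration is $\tilde O(S^2A)$ [9, 12]. One factor of $S$ comes from the threshold $m$, which is chosen large enough to estimate every transition distribution in total variation.

The general lower bound is only near-linear in $SA$ [12]. Delayed Q-learning [13] and MoRMax [14] reach this order, but both keep drawing fresh samples, whereas R-MAX keeps its first $m$. To our knowledge, no subquadratic upper bound has been proved for R-MAX itself, and no lower bound has excluded a near-linear one.

Fung et al. [8] analyse opponent shaping as a *meta-MDP*. Its state is the Q-table of a naive learner, and a shaper steers this state. They cover the tables by an $\varepsilon$-net and let R-MAX act as the shaper. Our setting resembles theirs with the roles reversed: R-MAX is the naive learner, and the environment shapes it. Steering the learner's tables gives our lower bounds. Covering them by a sequence of shrinking nets gives our upper bounds.

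We make three contributions:

1. We prove that R-MAX has sample complexity $\Omega(S^2A/\ln^3(SA))$ for every threshold (Theorem 4.12). The classical dependence on $S$ and $A$ is therefore tight up to logarithms.
2. We prove PAC bounds for thresholds far below $S$ (Theorem 4.10). For example, $m\approx\sqrt{SA}$ already gives $\tilde O(S^2A)$ when $A\le S$.
3. We determine the exact exponent of $S$ for every polynomial threshold (Theorem 4.13), and show that subpolynomial thresholds admit no polynomial bound (Corollary 4.14).

## 2 Related Work

**Sample Complexity of Exploration:** Kakade [9] introduced the criterion and proved the quadratic bound. Strehl, Li and Littman [12] give the form $\tilde O(S^2A/(\varepsilon^3(1-\gamma)^6))$ used in [8]. Near-linear bounds are known for other algorithms [13, 14, 16].

**Fixed Empirical Models:** With a generative model, a number of samples per pair that is logarithmic in $SA$ suffices [10, 2, 1], and the minimax rate is now known up to constants [17]. There the samples do not influence which pairs are explored. Our upper bound borrows the absorbing-MDP device of Agarwal, Kakade and Yang [1]. It is also related to the union bound over visit profiles of Zhang et al. [15] and to description-length arguments in adaptive data analysis [5]. The new ingredient is to repeat the compression on ever smaller sets of pairs.

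**Opponent Shaping:** LOLA [7] shapes a co-player through its update rule. M-FOS [11] introduced the meta-game, and R-FOS [8] made it tabular. Those shapers observe the learner's parameters or its past trajectories. Ours is a fixed MDP, so it must use the learner's own tables as its memory. Programming an MDP against an algorithm is familiar from lower bounds for policy iteration [6]. The last layer of our construction acts as a Bloom filter [4].

## 3 Background

### 3.1 Markov Decision Process

An MDP has $S$ states, $A$ actions and discount $\gamma$. We write $H=1/(1-\gamma)$ and $\iota=\ln(SA)$. A pair $z=(s,a)$ has reward $r(z)$ and successor distribution $P_z$. The expectation of $f$ under $P_z$ is $P_zf$.

Let $V^{\mathcal A_t}(s_t)$ be the algorithm's expected discounted return from time $t$, given the history. Step $t$ is an *$\varepsilon$-mistake* if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\varepsilon$. The *sample complexity* is the least bound on the number of mistakes that holds with probability $1-\delta$ in every MDP of the given size. An algorithm is *PAC-MDP* if this is polynomial in $S,A,H,1/\varepsilon,1/\delta$.

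### 3.2 The R-MAX Algorithm

A pair is *known* once it has been tried $m$ times. Its first $m$ successors are *stored*, and $\hat P_z$ is their empirical distribution. R-MAX solves
$$Q(z)=\begin{cases}r(z)+\gamma\hat P_zW&z\text{ known},\\ H&\text{otherwise},\end{cases}\qquad W(s)=\max_aQ(s,a),$$
and plays an action that is greedy for $Q$. In the language of [8], the counts and stored successors form the *meta-state*.

### 3.3 Concentration Inequalities

Let $Y$ be a sum of independent indicators with mean $\mu\le\bar\mu$. The Chernoff bounds give
$$\Pr(Y\ge2\bar\mu)\le e^{-\bar\mu/3},\qquad \Pr(Y\le\mu/2)\le e^{-\mu/8}.$$
For a fixed $f$ with values in $[0,H]$, Hoeffding's inequality gives $\Pr(|(\hat P_z-P_z)f|>\eta)\le2e^{-2m\eta^2/H^2}$.

## 4 Sample Complexity Analysis with R-MAX as the Shaped Learner

The analysis has six steps. Full proofs are in the appendix.

1. We build components through which a fixed MDP controls the learner's counts.
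2. We amplify one visit into enough visits to make a state known.
3. We leave unexplored only the leaves of a sampled tree. R-MAX then believes that it can reach them easily, although it rarely does. This gives the lower bound.
4. We show that a value function described by few table entries is estimated accurately at almost all pairs.
5. We deduce that every mistake carries some chance of exploration. This gives the upper bound.
6. We combine the two bounds.

### 4.1 Assumptions

**Assumption 4.1.** Rewards are deterministic and lie in $[0,1]$.

**Assumption 4.2.** R-MAX solves its model exactly. Ties are broken by an arbitrary rule, which may be random and may depend on the history.

Our hard MDPs depend on $m$, but not on the tie-breaking rule.

### 4.2 Step 1: Controlling the Meta-State

In Steps 1–3, $A\ge20$, $H\ge2$, all rewards are at most $3/4$, and $c=Am$. A known pair then has $Q\le3/4+\gamma H<H$. Hence the first $c$ visits to a state try each action exactly $m$ times. After these visits we call the state known. Until then its value is $H$.

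We use the following components, with a small parameter $\rho>0$.

- A **plain state** has reward 0 and the same successor distribution under all actions.
- A **sticky state** is plain. It loops with probability $1-\rho$ and otherwise moves to a designated exit.
- The **hub** is the start state. It is plain and moves to the $i$-th state of a list of *entries* with probability proportional to $\rho^i$. The **sink** is a sticky state whose exit is the hub.
- A **register** is a plain state that moves to the sink, either directly or through one other register.
- A **hidden edge** to $w$ is an action leading to a private sticky state with exit $w$.
- A **switch** has an ordered list of registers, with one action leading to each. These actions have strictly decreasing rewards in $(0,1/4]$. A *default* action has reward $1/2$ and either leads to the sink or is a hidden edge. There may be one *onward* action, with reward 0, to an arbitrary state. All other actions lead to the sink with reward 0.
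- A **feeder** for $(w,j)$, where $1\le j<A$, is an entry. It has $j$ hidden edges to $w$, with reward 0, that share one sticky state. Its other actions lead to the sink with reward $1/2$.

Let $\mathcal E$ be the event that every sticky state loops on its first $c$ visits, and that every entry is drawn $11c$ times before any later entry is drawn.

**Lemma 4.3.** *We have $\Pr(\mathcal E)\ge1-12Sc\rho$. On $\mathcal E$:*

*(a) Whenever the agent is at a non-plain state, all visited sticky states and all known registers have value 0.*

*(b) A known switch moves to the first unknown register on its list. If there is none, and it has no onward action, it takes its default.*

*(c) A feeder for $(w,j)$ sends exactly $jm$ visits to $w$ during its first $c$ draws, and none afterwards.*

The entries therefore run in order, like the lines of a program. With at most three consecutive feeders we can *feed* any multiple of $m$ visits, up to $2c$, to any state.

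### 4.3 Step 2: Amplifying a Single Visit

Let $L=\lceil\log_2c\rceil+1$ and $F=2c-5m$. An **amplifier** has input $u_0$ and output $u_L$. For $0\le j<L$ it contains registers $u_j\to u'_j\to\text{sink}$ and a switch $\sigma_j$. This switch has list $(u'_j,u_j)$, and its default is a hidden edge to $u_{j+1}$.

The amplifier is *primed* once each $\sigma_j$ has been fed $c$ visits and $u_0$ has received $m$ visits from outside. To *run* it, we feed $F$ visits to each of $\sigma_0,\dots,\sigma_{L-1}$ in order.

**Lemma 4.4.** *On $\mathcal E$, priming sends exactly $m$ visits to the output. Suppose that the only further outside visits are $k$ visits to $u_0$ between priming and running. Then the run makes $u_0$ known. It sends no visits to the output if $k=0$, and exactly $F$ visits if $k\ge1$.*

### 4.4 Step 3: The Shaping MDP

Let $C$ be a sufficiently large absolute constant, and let $d\ge2$. Put
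$$N=\lfloor S/(Cd\iota)\rfloor,\qquad K_j=m(2c)^{j-1},\qquad D=\lfloor N/(8H^2K_{d-1})\rfloor,\qquad \rho=1/(CScH^2).$$
We assume
$$A\ge\max\{20,4d\},\qquad H\ge4d,\qquad m\ge CH^2\iota,\qquad K_{d-1}\le N/(CH^4\iota).\tag{1}$$

There are $d$ levels of $N$ *nodes*. Nodes of level $d$ are *leaves*, and the others are *internal*. Each internal node $v$ has a distribution $q_v$ on the next level. On levels $1,\dots,d-2$ it is uniform. On level $d-1$ it is uniform over a list of $D$ leaves, with repetition allowed.

Each node $v$ owns the following states.

- A **core** $x_v$, which is plain. An internal core moves to the gate of a node drawn from $q_v$. A leaf core moves to the sink.
- An amplifier. Its output is $x_v$ if $v$ is internal, and a register $o_v$ if $v$ is a leaf.
- A **gate** $g_v$, which is a switch. Its list consists of a *dump* register, then the amplifier's input, then 13 *spare* registers. Its default leads to the sink, and its onward action leads to $x_v$.
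- For a leaf, an **inverter**. Its first action has reward 0. It moves to $o_v$ with probability $1/5$, and otherwise to a private sticky state with exit $x_v$. Its other actions lead to the sink with reward $1/2$.

Finally, there is a **root**. Its first action has reward 0 and moves to a uniform level-1 gate. Its other actions lead to the sink with reward $3/4$.

The entries carry out this program.

1. For levels $d,d-1,\dots,1$, feed $c$ visits to every gate and amplifier switch of that level.
2. For $i=1,\dots,d$, feed $c$ visits to every dump of level $i$. Then feed $c$ visits to the root if $i=1$, and run the amplifiers of level $i-1$ otherwise. After this loop, run the amplifiers of level $d$.
3. Feed $c$ visits to every internal core.
4. Use each inverter as an entry.
5. Feed $c$ visits to every spare.
6. Use the root as the last entry.

This takes $O(dNL)$ states, and $L=O(\iota)$. We pad to $S$ with unreachable states.

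**Lemma 4.5 (Shaping Lemma).** *For a suitable choice of the lists, the following holds with probability at least $0.95$ when the hub first draws the root. There are sets $M_i$ of* marked *nodes of level $i$, with $|M_i|\le K_i$, such that:*

*(a) The root, the gates and their registers, the internal cores and the cores of unmarked leaves are known. The core of a marked leaf has had at most $2m$ visits. The sink has value 0, and all earlier entries move to the sink from now on.*

*(b) All stored successors of the root's first action are marked. Each marked internal core has an action for which at least a fraction $1-2/A$ of the stored successors are marked.*

*(c) For each action of an unmarked internal core, at most a fraction $1/(2H^2)$ of the stored successors are marked.*

*(d) Every leaf $w$ satisfies $\sum_{v\in M_{d-1}}q_v(w)\le20\iota/D$.*

**Theorem 4.6 (Lower Bound).** *Under (1), there is an MDP with $S$ states and $A$ actions on which, with probability at least $0.9$, the number of $\frac15$-mistakes of R-MAX is at least*
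$$\frac{NAm}{CH^2\iota}\prod_{j=1}^{d-1}\frac N{K_j}.$$

### 4.5 Step 4: Nets for the Meta-State

We now consider an arbitrary MDP. Fix $\varepsilon,\delta\in(0,1)$ and integers $d,\kappa\ge1$. Put $\eta=\varepsilon/(9dH^d)$ and $\zeta=\eta/H$. We assume
$$\kappa^d\ge SA,\qquad m\ge\frac{4\kappa}{\zeta^2}\ln\frac{16SA}{\zeta\delta}.\tag{2}$$

Draw the first $m$ successors of every pair in advance, so that $\hat P_z$ is defined for all $z$. For a set $B$ of pairs and a table $\psi$ with entries in $[0,H]$, let $V_{B,\psi}$ be the unique solution of
$$V(s)=\max_aQ_{B,\psi}(s,a),\qquad Q_{B,\psi}(z)=\begin{cases}\psi(z)&z\in B,\\ r(z)+\gamma\hat P_zV&z\notin B.\end{cases}$$
This keeps the entries of $\psi$ on $B$ and rebuilds the others from the samples. Rounding the kept entries gives a net whose size is exponential only in $|B|$.

A pair $z$ is *bad* for $f$ if $|(\hat P_z-P_z)f|>2\eta$. It *sees* a set $X$ of states if $\hat P_z(X)>\zeta$.

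**Lemma 4.7.** *With probability at least $1-\delta/4$, the following holds for all $B$ and $\psi$. If $z_1,\dots,z_k$ are distinct pairs, possibly in $B$, and each $z_j$ is bad for $V_{B\cup\{z_1,\dots,z_{j-1}\},\psi}$, then $k\le|B|/(4\kappa)$.*

**Lemma 4.8.** *Let*
$$\lambda_k=\frac{\zeta^2}{96\ln(S+1)}\min\Big\{1,\frac{km}S\Big\}.$$
*With probability at least $1-\delta/4$, for every $X$ and every integer $k\ge1$, fewer than $k$ pairs $z$ see $X$ and have $P_z(X)<\lambda_k$.*

### 4.6 Step 5: The Bound Between the Empirical and the True MDP

Let $\ell=\lceil H\ln(H/\eta)\rceil$ and $\theta=\eta^d\prod_{j=1}^{d-1}\lambda_{\kappa^{j-1}}$.

**Lemma 4.9.** *On the events of Lemmas 4.7 and 4.8, the following holds at every $\varepsilon$-mistake. Given the history, R-MAX tries an unknown pair within $d\ell$ steps with probability at least $\theta$.*

**Theorem 4.10 (Upper Bound).** *Under (2), with probability at least $1-\delta$, R-MAX makes $O(d\ell SAm/\theta)$ $\varepsilon$-mistakes. For fixed $d$, this is*
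$$\tilde O\Big(\mathrm{poly}(H/\varepsilon)\cdot SAm\prod_{j=1}^{d-1}\max\Big\{1,\frac S{m\kappa^{j-1}}\Big\}\Big).$$

### 4.7 Step 6: Combining the Bounds

Two simple examples cover the thresholds that (1) excludes.

**Lemma 4.11.** *Let $S,A\ge20$ and $H\ge2$. Each of the following holds with probability at least $0.9$ on some MDP.*

*(a) R-MAX makes at least $SAm/4$ $\frac15$-mistakes.*

*(b) If $0<p\le1/2$ and $m\le\iota/(4p)$, R-MAX makes infinitely many $\frac p{10}$-mistakes.*

#### Case I: The Best Threshold

**Theorem 4.12.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\gamma=7/8$ and $S,A\ge20$. For every $m\ge1$, there is an MDP on which R-MAX makes*
$$\Omega\big(S^2A/\ln^3(SA)\big)$$
*$\varepsilon_0$-mistakes with probability at least $0.9$.*

#### Case II: A Prescribed Threshold

**Theorem 4.13.** *Fix $\alpha>0$, $A\ge\max\{20,4\lceil1/\alpha\rceil\}$, $H\ge4\lceil1/\alpha\rceil$, $\varepsilon\le1/5$ and $\delta\le1/2$. If $m=S^{\alpha+o(1)}$ as $S\to\infty$, then the sample complexity of R-MAX is $S^{e(\alpha)+o(1)}$, where*
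$$e(\alpha)=1+\alpha+\sum_{j\ge1}\max\{0,1-j\alpha\}.$$

**Corollary 4.14.** *Suppose that the threshold satisfies $m=S^{o(1)}$ whenever $A,\gamma,\varepsilon,\delta$ are fixed. Then R-MAX is not PAC-MDP.*

## 5 Results and Discussion

The exponent is piecewise linear in $\alpha$.

| $\alpha$ | $\to0$ | $[\frac14,\frac13]$ | $[\frac13,\frac12]$ | $[\frac12,1]$ | $\ge1$ |
|---|---|---|---|---|---|
| $e(\alpha)$ | $\sim\frac1{2\alpha}$ | $4-5\alpha$ | $3-2\alpha$ | $2$ | $1+\alpha$ |

At constant $A$, R-MAX collects about $Sm$ samples. In the worst case, each requires passing through sets of $m,m^2,m^3,\dots$ sampled states, and the $j$-th passage succeeds with probability about $m^j/S$. For $\sqrt S\le m\le S$ only the first passage is unlikely, and its cost cancels the saving from a smaller threshold.

The R-FOS bounds of [8] are obtained by substitution into the generic R-MAX bound. Theorem 4.12 shows that tuning $m$ cannot remove the square from that generic bound. We do not claim that our hard instances arise as meta-MDPs of an inner game.

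The results are worst-case statements, and we report no experiments. The hard instances use at least 20 actions and very small transition probabilities. We have not optimised the dependence on $H$ and $\varepsilon$.

## 6 Conclusion

We treated R-MAX as a learner that its environment can shape. A fixed MDP can make its unexplored set depend on its stored samples, and this forces quadratic sample complexity for every threshold. A sequence of nets over its Q-table shows that no MDP can exploit this dependence much further. Together, the two arguments give the exact exponent for every polynomial threshold.

# Appendix

## A Step 1: Controlling the Meta-State

*Proof of Lemma 4.3.* A sticky state exits during its first $c$ visits with probability at most $c\rho$. A hub draw of index at least $i$ has index greater than $i$ with probability at most $\rho$. So the order fails at entry $i$ with probability at most $11c\rho$. A union bound gives the estimate for $\mathcal E$.

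(a) A sticky state is known by the time it is first left, and all its stored successors are itself. Its value is therefore 0. A known register moves to the sink or to a register with at least as many visits, so its value is also 0.

(b) An action to an unknown register has $Q$-value equal to its reward plus $\gamma H$. This exceeds $\gamma H\ge1$, and so beats the onward action. By (a), the default has value $1/2$, and every remaining action has value at most $1/4$. The decreasing rewards order the unknown registers.

(c) The first $c$ draws try each action $m$ times. Afterwards the hidden edges have value 0 and the other actions have value $1/2$. ∎

## B Step 2: Amplifying a Single Visit

*Proof of Lemma 4.4.* Priming uses each action of each $\sigma_j$ exactly $m$ times. Afterwards, for $j<L$, the register $u_j$ has had $2m$ visits and $u'_j$ has had $3m$. The output has received $m$ visits from the amplifier.

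Suppose that $u_j$, and hence $u'_j$, receives $k$ more visits before $\sigma_j$ is run. By Lemma 4.3(b), the switch first sends $(c-3m-k)^+$ visits to $u'_j$. It then sends $(c-2m-k)^+$ visits to $u_j$, after which both registers are known. The remaining
$$\varphi(k)=\min\{k,c-3m\}+\min\{k,c-2m\}$$
visits go to $u_{j+1}$.

We have $\varphi(0)=0$ and $\varphi(k)\ge\min\{2k,c\}$. Also $\varphi(k)=F$ for $k\ge c$. Starting from $k\ge1$, the first $L-1$ iterations reach at least $c$, and the last gives $F$. ∎

## C Step 3: The Shaping MDP

### C.1 Proof of Lemma 4.5

**Marks.** Give each internal core $x_v$ a *tape* of independent draws from $q_v$. Its $k$-th visit reads the $k$-th draw, whichever action is played. Give the first actions of the root and of the inverters their own tapes.

Let $M_1$ be the set of the first $m$ draws on the root's tape. Let $M_{i+1}$ be the set of draws in positions $2m+1,\dots,2m+F$ on the tapes of the nodes in $M_i$. Then $|M_i|\le K_i$.

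**Choice of lists.** Choose all list elements independently and uniformly. The set $M_{d-1}$ is independent of the lists. The lists of its members cover a set $Y$ of at most $K_{d-1}D\le N/(8H^2)$ leaves. Consider three properties:

- Every leaf $w$ has $\sum_vq_v(w)\le2$.
- Every unmarked $v$ of level $d-1$ has $q_v(Y)\le1/(4H^2)$.
- Property (d) holds.

For a given node, they fail with probability at most $e^{-D/3}$, $e^{-D/(24H^2)}$ and $e^{-10\iota/3}$ respectively. By (1), $D\ge CH^2\iota/16$, so all three hold with probability at least $0.99$. Fix lists for which this remains true over the tapes alone.

Since $M_d\subseteq Y$ and $K_{d-1}/N\le1/(4H^2)$, we then have
$$q_v(M_{i+1})\le1/(4H^2)\quad\text{for every unmarked }v\text{ of level }i<d.\tag{3}$$

**Good events.** Besides $\mathcal E$ and the properties above, we require the following.

- **(T1)** Each node of level at least 2 occurs at most $8m$ times in total among the first $2m$ positions of the previous level's tapes. It occurs at most $12c$ times among their first $3c$ positions.
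- **(T2)** On each inverter's tape, $o_v$ occurs at least $m/10$ times in the first $m$ positions, at most $4c/5$ times in the first $2c$, and at least $c$ times in the first $10c$.
- **(T3)** No action of an unmarked core satisfying (3) stores more than $m/(2H^2)$ marked successors.

The means in (T1) are at most $4m$ and $6c$. Each condition in (T1) and (T2) therefore fails with probability $e^{-\Omega(m)}$.

For (T3), fix $v$ of level $i$ and condition on all randomness except the tape of $x_v$. This fixes $M_i$. If $v\notin M_i$, it also fixes $M_{i+1}$. Each action is chosen before the next draw is read, so the successors stored for one action are independent draws from $q_v$. The failure probability is thus at most $e^{-m/(12H^2)}$.

There are $O(SA)$ conditions. By (1), all good events hold together with probability at least $0.95$. We now follow the program on these events.

**Known gates absorb all traffic.** We claim that during lines 1–3, a known gate always moves to a register. Until this first fails, each internal core has received at most $2m+F+c\le3c$ visits, by Lemmas 4.3 and 4.4. By (T1), a gate has therefore received at most $12c$ visits since it became known. At level 1 it has received at most $m$. Its spares can absorb $13(c-m)>12c$ visits, so one of them is still unknown. Lemma 4.3(b) proves the claim.

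**Line 1.** Gates are fed before any traffic reaches them from the previous level. Each gate sends $m$ visits to each of its registers and to its core. All amplifiers become primed, so each internal core has exactly $2m$ visits. By (T1), a dump has at most $9m<c$ visits. Hence all traffic from the cores goes to dumps.

**Line 2.** We show by induction that the level-$i$ amplifiers receiving a further input visit are exactly those of $M_i$. Once the dumps of level $i$ are known, the next visit to each gate of that level goes to its amplifier.

For $i=1$, the root plays its first action exactly $m$ times, which proves the claim. For $i>1$, Lemma 4.4 sends $F$ visits to the marked cores of level $i-1$ and none to the others. These visits read exactly the positions that define $M_i$.

A marked internal core stores the first $c$ draws of its tape, of which at most $2m$ are unmarked. Some action therefore stores at most $2m/A$ unmarked successors. This proves (b). At the end of line 2, $o_v$ is known for a marked leaf and has exactly $m$ visits for an unmarked leaf.

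**Line 3.** All internal cores become known. Property (c) follows from (3) and (T3).

**Line 4.** At a marked leaf, the inverter's first action has value 0 once it is known. It is played only $m$ times, so the core has at most $2m$ visits in total.

At an unmarked leaf, (T2) gives this action value at least $\gamma H/10\ge0.7$ while $o_v$ is unknown. It is therefore played until $o_v$ is known. Since $m+4c/5<c$, this takes more than $2c$ plays, and more than $c$ of them reach the core. The core thus becomes known. By (T2), the process ends within $11c$ draws of the inverter.

In both cases the inverter moves to the sink from then on.

**Line 5.** The spares become known, which completes (a). ∎

### C.2 Proof of Theorem 4.6

Condition on a history that satisfies Lemma 4.5. Consider the period until the core of some marked leaf becomes known. The values of the root and the gates are constant during this period.

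**Unmarked gates take their default and have value $1/2$.** At a leaf, the core has value 0 and each register action has value at most $1/4$. At an internal node, (c) and induction bound the onward action by
$$\gamma^2\Big(\frac12+\frac H{2H^2}\Big)=\frac{\gamma^2}2\Big(1+\frac1H\Big)<\frac12.$$

**The root plays its first action.** The gate of a marked leaf has value at least $\gamma H$. By (b),
$$Q(\text{root},1)\ge\gamma^{2d}(1-2/A)^{d-1}H\ge(1-2d/H)(1-2d/A)H\ge H/4>3/4.$$

**Each such play is a mistake.** The true optimal value of the sink is at most $\rho H^2$. Between the root's first action and the sink, any path collects reward at most $1/2$. Thus $Q^*(\text{root},1)\le1/2+\rho H^2$, while $V^*(\text{root})\ge3/4$. The gap exceeds $1/5$.

**The period is long.** To reach the core of a given leaf, a path from the root must meet a marked gate at every level. By (d), this has probability at most
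$$\pi=\frac{20\iota}{ND}\prod_{j=1}^{d-2}\frac{K_j}N.$$
A marked leaf core needs at least $c/2$ more visits to become known. Within $\lfloor c/(4\pi)\rfloor$ draws of the root, the period therefore ends with probability at most $Ne^{-c/12}\le0.05$. Substituting $D\ge N/(16H^2K_{d-1})$ gives the stated bound. ∎

## D Step 4: Nets for the Meta-State

*Proof of Lemma 4.7.* Suppose that such a sequence exists with $|B|<4\kappa k$. Let $B^j=B\cup\{z_1,\dots,z_j\}$ and $t_j=Q_{B^{j-1},\psi}(z_j)$. Let $\psi_j$ be $\psi$ with its entry at $z_j$ replaced by $t_j$. By uniqueness of the fixed point,
$$V_{B^{j-1},\psi}=V_{B^j,\psi_j}.$$

Round the entries of $\psi$ and the numbers $t_j$ down to multiples of $\eta$. Let $f_j$ be the resulting version of $V_{B^j,\psi_j}$. Rounding lowers each value by an amount in $[0,\eta]$. Hence
$$|(\hat P_{z_j}-P_{z_j})f_j|>\eta\quad\text{for all }j.\tag{4}$$

Now fix $B$, the sequence and the rounded numbers. The function $f_j$ does not depend on the samples of $z_1,\dots,z_j$. Reveal the samples of all pairs outside the sequence, and then those of $z_k,z_{k-1},\dots,z_1$. When the samples of $z_j$ are revealed, $f_j$ is already determined. By Hoeffding's inequality, (4) has probability at most $(2e^{-2m\zeta^2})^k$.

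The fixed data fit in $4\kappa k+2k$ slots, each blank or holding a pair with a rounded number. There are at most $(3SA/\zeta)^{6\kappa k}$ choices. By (2), the failure probability for this $k$ is at most $(\delta/8)^k$. Summing over $k\ge1$ proves the lemma. ∎

*Proof of Lemma 4.8.* Fix a set $Z$ of $k$ pairs, and let $\bar P$ be the average of their successor distributions. Call a state $s$ *light* if $\bar P(s)<\zeta/(4S)$. The light states have total mass at most $\zeta/4$.

Suppose that every $z\in Z$ sees $X$ and has $P_z(X)<\lambda_k$. Let $X'$ be the non-light part of $X$. Then
$$\bar P(X')\le\lambda_k\le\zeta/4,\qquad |X'|\le4S\lambda_k/\zeta.$$
At least $\zeta km/2$ of the $km$ samples of $Z$ lie in the light states, or at least that many lie in $X'$.

For a fixed set of mass at most $\zeta/4$, this has probability at most $e^{-\zeta km/12}$. There are at most $(S+1)^{4S\lambda_k/\zeta}\le e^{\zeta km/24}$ candidates for $X'$. Summing over $Z$ and $k$, and using (2) with $\zeta\le1/9$, the failure probability is at most
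$$\sum_{k\ge1}2\big(SAe^{-\zeta m/24}\big)^k\le\delta/4.\qquad∎$$

## E Step 5: The Bound Between the Empirical and the True MDP

### E.1 Proof of Lemma 4.9

Fix the learner's current $Q$ and $W$. They do not change before an unknown pair is tried. Write $V_B=V_{B,Q}$. Since $r(z)+\gamma\hat P_zW\le Q(z)$ for every pair, monotonicity gives $V_B\le W$.

Call $B$ *closed* if it contains every pair that is bad for $V_B$. Lemma 4.7 has two consequences.

- If $B$ is closed, at most $|B|/(4\kappa)$ pairs are bad for $V_B$.
- Every $B$ lies in a closed set of size at most $2|B|$. To find it, add bad pairs from outside the current set one at a time.

**Shrinking descriptions.** Put $k_i=\kappa^{d-i}$, $\tau_0=0$ and $\tau_i=H(\tau_{i-1}+7\eta)$. We construct closed sets $B_0,\dots,B_d$ with $|B_i|<4k_i$, and write
$$V_i=V_{B_i},\qquad \Delta_i=W-V_i\ge0,\qquad X_i=\{s:\Delta_i(s)>\tau_i\}.$$

Let $B_0$ contain all pairs, so that $\Delta_0=0$ and $X_0=\emptyset$. For $i\ge1$, collect

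- the pairs that are bad for $V_{i-1}$, and
- the pairs that see $X_{i-1}$ and have $P_z(X_{i-1})<\lambda_{k_i}$.

Each collection has at most $k_i-1$ members, by the first consequence above and by Lemma 4.8. Let $B_i$ be a closed set containing both, with $|B_i|\le4(k_i-1)$. In particular, $B_d=\emptyset$.

**Claim.** Let $\theta_1=\eta$ and $\theta_i=\eta\lambda_{k_i}\theta_{i-1}$. From any $s\in X_i$, any greedy behaviour in the true MDP tries an unknown pair within $i\ell$ steps with probability at least $\theta_i$.

Let $z=(s',a)$ be greedy. If $z\in B_i$, then $V_i(s')\ge Q(z)=W(s')$, so $\Delta_i(s')=0$.

Suppose instead that $z\notin B_i$ is known and does not see $X_{i-1}$. It is bad for neither $V_{i-1}$ nor $V_i$. Since $\Delta_i=\Delta_{i-1}+V_{i-1}-V_i$,
$$\Delta_i(s')\le\gamma\hat P_z\Delta_i\le\gamma P_z\Delta_i+\hat P_z\Delta_{i-1}+4\eta\le\gamma P_z\Delta_i+\tau_{i-1}+5\eta.\tag{5}$$

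Run the behaviour from $s$. Stop after $\ell$ steps, or earlier on selecting a pair that is in $B_i$, is unknown, or sees $X_{i-1}$. Let $\beta$ be the probability of stopping early at a pair outside $B_i$. Iterating (5) and using $\gamma^\ell H\le\eta$ gives
$$\tau_i<\Delta_i(s)\le H(\tau_{i-1}+5\eta)+\eta+H\beta.$$
Hence $\beta\ge\eta$.

The pair at such a stop is unknown or sees $X_{i-1}$. For $i=1$ it must be unknown. For $i>1$, a pair outside $B_i$ that sees $X_{i-1}$ moves there with probability at least $\lambda_{k_i}$. The claim follows by induction.

**Mistakes.** The set $B_d=\emptyset$ is closed, so no pair is bad for $V_d$. Thus $V_d$ satisfies the true Bellman equation up to $2\eta$, and
$$V^*\le V_d+2\eta H\le W+2\eta H.$$
At a mistake we therefore have
$$W(s_t)-V^{\mathcal A_t}(s_t)>\varepsilon-2\eta H\ge7dH^d\eta\ge\tau_d.$$

Since $B_d$ is empty, no pair is bad for $V_{d-1}$ either. A known greedy pair $z=(s',a)$ that does not see $X_{d-1}$ thus satisfies
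$$W(s')=r(z)+\gamma\hat P_z(V_{d-1}+\Delta_{d-1})\le r(z)+\gamma P_zW+\tau_{d-1}+3\eta.$$

Run R-MAX from time $t$ with the stopping rule above for $i=d$. Rewards are nonnegative, so iterating gives
$$\tau_d<W(s_t)-V^{\mathcal A_t}(s_t)\le H(\tau_{d-1}+3\eta)+\eta+H\beta.$$
Again $\beta\ge\eta$. As in the claim, an unknown pair is tried within $d\ell$ steps with probability at least $\theta_d=\theta$. ∎

### E.2 Proof of Theorem 4.10

We use the standard counting argument [9, 12]. Call a time *promising* if, given the history, an unknown pair is tried within $d\ell$ steps with probability at least $\theta$. This property depends only on the history.

Start a trial of length $d\ell$ at each promising time that is not inside an earlier trial. Each trial meets an unknown pair with conditional probability at least $\theta$, and at most $SAm$ trials can do so. By comparison with a binomial variable, with probability at least $1-\delta/2$ there are at most
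$$\big\lceil(2SAm+2+8\ln(2/\delta))/\theta\big\rceil=O(SAm/\theta)$$
trials. The events of Lemmas 4.7 and 4.8 hold with probability at least $1-\delta/2$. On them, every mistake is promising by Lemma 4.9, and so lies in a trial. ∎

## F Step 6: Combining the Bounds

*Proof of Lemma 4.11.* Both examples use a sink and a hub with uniform transitions. We take $\rho$ small enough that $\rho H^2$ is negligible and that, with probability at least $0.99$, the sink stores only loops.

(a) The hub leads to $\lfloor(S-2)/2\rfloor$ states. Each has one action, with reward 0, to a private register. Its other actions lead to the sink with reward $1/2$. Once such a state is known, R-MAX moves to the register on its next $(A-1)m$ visits. Each move loses at least $1/2-\rho H^2$. There are at least $SAm/4$ such moves in total.

(b) The hub leads to $S-3$ states. Each has a safe action to the sink, with reward $\gamma(1-p/2)/2$, and $A-1$ gambles with reward 0. A gamble moves to the sink with probability $p$ and otherwise to a prize state. The prize state pays $1/2$ and moves to the sink.

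A gamble stores only successes with probability $(1-p)^m\ge e^{-2pm}\ge(SA)^{-1/2}$. With probability at least $0.99$, some gamble does so. All states eventually become known, and R-MAX then gambles at that state forever. Each gamble loses at least $\gamma p/4-\rho H^2>p/10$. ∎

*Proof of Theorem 4.12.* Take $d=2$, $H=8$ and $\varepsilon_0=1/(40CH^2)$. There are three cases.

- If $m<CH^2\iota$, apply Lemma 4.11(b) with $p=1/(4CH^2)$.
- If $m>N/(CH^4\iota)$, then $m=\Omega(S/\iota^2)$, where we use $m\ge1$ when $N=0$. Lemma 4.11(a) gives $\Omega(S^2A/\iota^2)$.
- Otherwise (1) holds. Theorem 4.6 gives $\Omega(AN^2/\iota)=\Omega(S^2A/\iota^3)$. ∎

*Proof of Theorem 4.13.* For the lower bound with $\alpha\ge1$, use Lemma 4.11(a). For $\alpha<1$, take $d=\lceil1/\alpha\rceil$. Then $N=S^{1-o(1)}$ and $K_j=S^{j\alpha+o(1)}$. Since $(d-1)\alpha<1$, condition (1) holds for large $S$. Theorem 4.6 gives the exponent $1+\alpha+\sum_{j=1}^{d-1}(1-j\alpha)=e(\alpha)$.

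For the upper bound, take $d=\lfloor1/\alpha\rfloor+1$. Let $\kappa$ be the largest integer allowed by the second condition in (2). Then $\kappa=S^{\alpha+o(1)}$, so $\kappa^d\ge SA$ for large $S$. Theorem 4.10 gives the same exponent. ∎

*Proof of Corollary 4.14.* Fix any $d\ge2$, and set $A=H=20d$, $\varepsilon=1/(40CH^2)$ and $\delta=1/2$. If $m<CH^2\iota$, the sample complexity is infinite by Lemma 4.11(b). Otherwise (1) holds for large $S$, and Theorem 4.6 gives $S^{d-o(1)}$. Since $d$ is arbitrary, no polynomial bounds the sample complexity. ∎
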